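\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\bdim}{\operatorname{bdim}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}
\title{\bf Growth of Boolean Dimension in Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Boolean dimension of a simple game, in the negation-free form proposed by \cite{OS}, is the length of the shortest expression that builds the game from weighted games by unions and intersections. Counting shows that some games with $n$ players need length $\Omega(2^n/n^{5/2})$, while covering codes give the upper bound $O(2^n/n)$. We prove that the lower bound cannot be improved by more than a factor of order $\log^2 n$: every simple game has Boolean dimension $O(2^n\log^2 n/n^{5/2})$. For almost all simple games we obtain the exact order, $\Theta(2^n/n^{5/2})$. The worst-case bound rests on an extension of the theorem of Lehman and Ron on disjoint chains of subsets.
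\end{abstract}

\begin{keyword}
simple game \sep weighted game \sep dimension \sep Boolean dimension \sep disjoint chains
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many voting rules are written as a few weighted votes joined by the words `and' and `or'. If only `and' is allowed, the least number of weighted votes needed is the \emph{dimension} of the rule \citep{TZ}. This number can be very large. \cite{ZT} and \cite{OKM} constructed simple games with $n$ players whose dimension is at least $\frac1n\binom{n}{\lfloor n/2\rfloor}$, which is of order $2^n/n^{3/2}$.

\cite{OS} showed that exponential dimension occurs even among disjunctive hierarchical games, which are unions of a few weighted games. They argued that the \emph{Boolean dimension}, which allows both connectives, reflects the complexity of a game better. This measure goes back to \cite{FEW}, who also allowed negations. O'Dwyer and Slinko excluded them, so that every part of the formula is itself a simple game. We study their version.

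The Boolean dimension can also be exponential. This follows from a counting argument of \cite{FEW}, which \cite{Kurz} extended to complete games. For general simple games their estimate gives the lower bound $\Omega(2^n/n^{7/2})$, and a routine refinement gives $\Omega(2^n/n^{5/2})$. The best published upper bound that we know of is inherited from the dimension. \cite{Olsen} bounded the latter by the size of a binary covering code of radius one, which is $O(2^n/n)$. These results do not tell us how far the exponential lower bounds can be pushed, or even whether unions help in the worst case.

In this paper we show that the exponent $5/2$ is the right one. Every simple game with $n$ players has Boolean dimension
\[
O\!\left(\frac{2^n\log^2 n}{n^{5/2}}\right)
\]
(Theorem~\ref{main}). We do not know whether the logarithmic factor is needed in the worst case. We remove it for games in which the size of a coalition decides its status outside a bounded range of sizes. It follows that almost all simple games have Boolean dimension $\Theta(2^n/n^{5/2})$ (Theorem~\ref{typical}).

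To come close to the counting bound, a typical weighted game in the formula must carry nearly $n^2$ bits of information. We use three familiar devices for this: grouping the rows of a truth table by their patterns \citep{Lupanov}, storing long numbers in the weights of selector inputs (as in \citealp{Maass}), and simulating negation among sets of equal size \citep{Berkowitz}. The last device fails when a coalition has surplus players, and a formula without negations cannot simply reject the coalitions that are too large. This is the main difficulty. We build tests that tolerate $h$ surplus players at a cost proportional to $h$, and then show that in every game a tolerance of $O(\log n)$ is enough on average over a layer's worth of coalitions. For the second step we extend a theorem of \cite{LR} from two layers of the Boolean lattice to arbitrary families of sets (Theorem~\ref{chains}). Section~4 draws some consequences for the concept of Boolean dimension.

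\section{Preliminaries}

\noindent\textbf{Simple Games.}
\medskip

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base~2. For weights $w$ on the players, $w(X)$ is the total weight of the coalition $X$.

\begin{definition}
A simple game $G=(P,W)$ consists of a finite set $P$ of players and a family $W\subseteq 2^P$ of winning coalitions that is closed under taking supersets. The other coalitions are losing. The game is weighted if $W=\{X: w(X)\ge q\}$ for some non-negative weights $w$ and some real quota $q$.
\end{definition}

It is convenient to admit the two constant games, in which all coalitions win or all lose. Both are weighted. So is the \emph{unanimity game} $U_a$, in which $X$ wins if and only if $a\subseteq X$. A game on a subset of $P$ is regarded as a game on $P$ by adding dummy players.

Let $P$ be the disjoint union of $M$ and $A$. For $a\subseteq A$, the \emph{section} $G_a$ is the game on $M$ in which $X$ wins if and only if $X\cup a$ wins in $G$. In the \emph{dual} game $G^\ast$, a coalition wins if and only if its complement loses in $G$.

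An \emph{antichain} is a family of sets none of which contains another. By Sperner's theorem an antichain in $2^{[n]}$ has at most $\binom{n}{\lfloor n/2\rfloor}\le 2^n/\sqrt n$ members. This applies to the minimal winning coalitions of a game and to its maximal losing coalitions.

\medskip
\noindent\textbf{Boolean Dimension and Schemes.}
\medskip

We write $G\vee H$ and $G\wedge H$ for the games obtained by taking the union and the intersection of the families of winning coalitions. A \emph{formula} is an expression in $\vee$ and $\wedge$. Its \emph{size} is the number of its leaves, that is, of occurrences of variables.

\begin{definition}
The Boolean dimension $\bdim(G)$ is the least size of a formula that yields $G$ when weighted games are substituted for its leaves. We denote by $B(n)$ its maximum over all simple games with $n$ players.
\end{definition}

Repeated games are counted with multiplicity; otherwise the $n$ games $U_{\{p\}}$ would always suffice. Constant leaves can be eliminated from a formula for a non-constant game, so insisting on positive quotas would not change its Boolean dimension.

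\begin{definition}
A scheme on $M$ is a formula in which each leaf carries a vector of non-negative weights on $M$. An instance of the scheme is a game obtained by choosing a quota at each leaf.
\end{definition}

A leaf is \emph{switched off} by giving it a quota that cannot be met. The dual of a weighted game is weighted with the same weights. Hence, by de Morgan's laws, the duals of the instances of a scheme are instances of the \emph{dual scheme}, in which $\vee$ and $\wedge$ are interchanged.

\begin{example}\label{list}
Let $M=[m]$. Take the conjunction of $m$ leaves, the $p$th of which gives weight $1$ to player $p$ and $0$ to all others. With quotas $0$ and $1$ it yields every unanimity game. The disjunction of $t$ copies of it is a scheme of size $tm$, which we call a \emph{list of length $t$}. Its instances include all unions of at most $t$ unanimity games.
\end{example}

\noindent\textbf{Known Results.}
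\medskip

Besides Sperner's theorem and Menger's theorem we use three facts.

\begin{itemize}
\item[(F1)] For $n\ge2$, at most $2^{n^2}$ subsets of $\{0,1\}^n$ can be defined by one linear inequality \citep{Muroga}.
\item[(F2)] There is a constant $\kappa\ge 2$ with the following property. For every $\ell\ge1$ there is a family of at most $\kappa2^\ell/\ell$ subsets of $[\ell]$ such that each subset of $[\ell]$ is obtained from a member of the family by deleting at most one element \citep{CEK}.
\item[(F3)] Consider the simple games on $[n]$ in which all coalitions with fewer than $n/2-3$ players lose and all coalitions with more than $n/2+3$ players win. Their proportion among all simple games on $[n]$ tends to $1$ as $n\to\infty$ \citep{Kor81,Kor03}.
\end{itemize}

\section{The Main Results}

\noindent\textbf{The Lower Bound.}
\medskip

We start with the counting argument of \cite{FEW}, with the formulas counted as trees.

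\begin{proposition}\label{lower}
Let $n\ge2$ and $\mu=\binom{n}{\lfloor n/2\rfloor}$. All but a fraction at most $2^{-n}$ of the simple games on $[n]$ satisfy
\[
\bdim(G)>\frac{\mu-n}{n^2+3}=\left(\sqrt{2/\pi}+o(1)\right)\frac{2^n}{n^{5/2}}.
\]
\end{proposition}

\begin{proof}
There are at most $4^s$ binary trees with $s$ leaves and at most $2^s$ ways to choose the connectives. Shorter formulas can be padded by repeating a leaf. So by (F1) at most $2^{(n^2+3)s}$ games have Boolean dimension at most $s$. For $s\le(\mu-n)/(n^2+3)$ this is at most $2^{\mu-n}$. On the other hand there are at least $2^\mu$ simple games, since the status of the coalitions of size $\lfloor n/2\rfloor$ can be prescribed arbitrarily.
\end{proof}

\noindent\textbf{From Quotas to Weights.}
\medskip

Sections of a game that are instances of the same scheme can share a formula, because their quotas can be stored in the weights of the remaining players. This saves a factor of order $n$.

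\begin{lemma}\label{share}
Let $\cC$ be a class of simple games closed under taking sections, and let $c,e\ge0$ be constants. Suppose that for every large $m$ there are at most $m^c$ schemes on $[m]$, each of size at most $\sigma(m)=O(2^m\log^e m/m^{3/2})$, such that every game of $\cC$ on $[m]$ is an instance of one of them. Then the games of $\cC$ on $[n]$ have Boolean dimension $O(2^n\log^e n/n^{5/2})$.
\end{lemma}

\begin{proof}
Let $B_\cC(n)$ be the largest Boolean dimension of a game of $\cC$ on $[n]$, and let $G$ be such a game, with $n$ large. Put
\[
\rho=\left\lfloor\frac{\log n}{2\log\kappa}\right\rfloor,\qquad
\ell=\left\lfloor\frac n{2\rho}\right\rfloor,\qquad k=\rho\ell,\qquad m=n-k.
\]
Then $\kappa^\rho\le\sqrt n$ and $n/2-\rho\le k\le n/2$. Fix a constant $\gamma>0$ so small that $(2\gamma\kappa)^\rho\le n^{-c-1}$ for all large $n$, and put $d=\lfloor\gamma k\rfloor$. Let $M=[m]$ and $A=[n]\setminus M$. For each $a\subseteq A$ choose one of the given schemes that has $G_a$ as an instance.

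\smallskip
\emph{Grouping the sections.} Split $A$ into parts $A_1,\ldots,A_\rho$ of size $\ell$ and take a family as in (F2) on each part. A \emph{top} is a set $C=C_1\cup\cdots\cup C_\rho$ with $C_j$ in the $j$th family. There are at most $2^k(\kappa/\ell)^\rho$ tops. Define
\begin{align*}
Q(C)&=\{a\subseteq C: |C_j\setminus a|\le1\text{ for all }j\},\\
Q_0(C)&=\{a\subseteq C: |C_j\setminus a|=1\text{ for all }j\}.
\end{align*}
Assign each $a\subseteq A$ to one top $C$ with $a\in Q(C)$. The number of triples $(C,j,a)$ with $a\in Q(C)$ and $C_j\subseteq a$ is at most
\begin{equation}\label{triples}
2^k(\kappa/\ell)^\rho\,\rho\,(\ell+1)^{\rho-1}\le 3\cdot2^k\sqrt n\,\rho/\ell=o(2^k).
\end{equation}
In particular, all but $o(2^k)$ sets $a$ lie in $Q_0(C)$ for their assigned top $C$.

Fix a top $C$ and a scheme, and consider the sets $a\in Q_0(C)$ assigned to both. As long as possible, remove from them a \emph{group} $a_1,\ldots,a_d$ for which the incidence vectors of $C\setminus a_1,\ldots,C\setminus a_d$ are linearly independent. The vectors that remain span a space of dimension less than $d$, so they are determined by some fixed set of fewer than $d$ coordinates. Let $d_j$ of these coordinates lie in $A_j$. Each vector has exactly one entry $1$ in each $A_j$. Hence at most
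\[
\prod_{j=1}^\rho(d_j+1)\le(d/\rho+1)^\rho\le(2\gamma\ell)^\rho
\]
vectors remain. Over all tops and schemes this leaves at most $2^kn^c(2\gamma\kappa)^\rho\le2^k/n$ sets. Thus only $o(2^k)$ subsets of $A$ belong to no group, and there are at most $2^k/d$ groups.

\smallskip
\emph{One formula for a group.} Let $a_1,\ldots,a_d$ be a group with top $C$. Take a leaf of its scheme, with weights $u$ on $M$, and let $q_i$ be the quota of this leaf in $G_{a_i}$. By linear independence there is $v\colon C\to\mathbb R$ with $v(C\setminus a_i)=q_i$ for all $i$. Choose $\lambda$ so that $v+\lambda\ge0$. Let $w$ equal $v+\lambda$ on $C$, zero on $A\setminus C$ and $u$ on $M$, and take the quota $w(C)-\rho\lambda$. If $X\cap C=a_i$, then
\[
w(X)=w(C)-q_i-\rho\lambda+u(X\cap M),
\]
so $X$ meets the new quota exactly when $u(X\cap M)\ge q_i$. Do this at every leaf, and intersect the resulting game with $U_{a_1}\vee\cdots\vee U_{a_d}$. This \emph{group game} has a formula of size at most $\sigma(m)+d$. On coalitions with $X\cap C=a_i$ it agrees with $G_{a_i}$.

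\smallskip
\emph{Guarding against larger coalitions.} For each top $C$ that has a group, let $H_C$ be the union of its group games, and put
\[
\Gamma_{C,j}=\bigvee_{a\in Q(C),\ C_j\subseteq a}\bigl(U_{a\setminus C_j}\wedge G_a\bigr),\qquad
F_C=H_C\wedge\Gamma_{C,1}\wedge\cdots\wedge\Gamma_{C,\rho}.
\]
We claim that $G$ is the union of the games $F_C$ and of the games $U_a\wedge G_a$ for the ungrouped sets $a$.

Suppose $X$ wins in $G$ and let $a=X\cap A$. If $a$ is ungrouped, then $X$ wins in $U_a\wedge G_a$. If $a$ lies in a group with top $C$, then $X$ wins in $H_C$. It also wins in each $\Gamma_{C,j}$, through the term indexed by $a\cup C_j$.

Conversely, a coalition that wins in $U_a\wedge G_a$ wins in $G$. Suppose $X$ wins in $F_C$. Then it wins in some group game and contains a member $a_i$ of that group. If $X\cap C=a_i$, then $X\cap M$ wins in $G_{a_i}$, so $X$ wins in $G$. Otherwise $C_j\subseteq X$ for some $j$. Then $\Gamma_{C,j}$ provides a set $a\subseteq X$ for which $X\cap M$ wins in $G_a$, and again $X$ wins in $G$. This proves the claim.

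\smallskip
\emph{The size.} By \eqref{triples} and the count of ungrouped sets,
\[
B_\cC(n)\le\frac{2^k}{d}\bigl(\sigma(m)+d\bigr)+o(2^k)\bigl(B_\cC(m)+1\bigr).
\]
Write $B_\cC(n)=\theta(n)2^n\log^e n/n^{5/2}$. Since $d=\Theta(n)$ and $n/2\le m<n$, we get $\theta(n)\le O(1)+o(1)\theta(m)$. By induction $\theta$ is bounded.
\end{proof}

\noindent\textbf{Tests that Tolerate Surplus Players.}
\medskip

It remains to construct small schemes. From now on $M=[m]$, where $m$ is large, and
\[
r=\lceil4\log m\rceil,\qquad\text{so that}\qquad 2^{m-r}\le2^m/m^4.
\]
Two quotas can identify a coalition among those of the same size. The next example shows how, and what goes wrong for larger coalitions.

\begin{example}
Give three players the weights $(2,4,8)$ in one vote and $(6,4,0)$ in another, with both quotas equal to $4$. The only singleton that passes both votes is $\{2\}$. However, $\{1,3\}$ also passes them, although it does not contain player~$2$.
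\end{example}

We shall apply such votes to many blocks of players separately, so that a few surplus players spoil only a few of them.

Fix a non-empty set $N\subseteq M$. A \emph{fragment} is a pair $(x,\pi)$, where the \emph{core} $x$ is a subset of $N$ and the \emph{pattern} $\pi$ is a non-empty family of at most $m$ subsets of $M$. A coalition $X$ \emph{covers} the fragment if $x\cup y\subseteq X$ for some $y\in\pi$. A set of fragments is \emph{admissible} if it has at most $2^m/m^4$ distinct cores and at most $2^{m/3}$ distinct patterns.

\begin{lemma}\label{test}
Let $h\ge1$ be an integer and let $f\ge0$. There is a scheme of size $O\bigl(h(f+2^m/m^3)\bigr)$, depending only on $m,N,h,f$, with the following property. For every admissible set $\cF$ of at most $f$ fragments it has an instance $H$ such that:
\begin{itemize}
\item[(i)] every coalition that covers a fragment of $\cF$ wins in $H$;
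\item[(ii)] if $X$ wins in $H$ and covers no fragment of $\cF$, then there are $(x,\pi)\in\cF$, $y\in\pi$ and a core $x'$ of $\cF$ with
\[
|x'|=|x|,\qquad x'\cup y\subseteq X,\qquad |(X\cap N)\setminus x'|>h.
\]
\end{itemize}
The implied constant is absolute.
\end{lemma}

\begin{proof}
Assume first that $h\le m/1000$. Split $N$ into $b=20h$ blocks $N_1,\ldots,N_b$, possibly empty, of size at most $2m/b$.

\smallskip
\emph{Probes.} For $p\in N_t$ put $u_t(p)=2^p$ and $u'_t(p)=2^m-2^p$, and let both weights vanish outside $N_t$. A \emph{probe} is the conjunction of $2b$ leaves with these weights. We \emph{tune} it to $x\subseteq N$ by choosing the quotas $u_t(x)$ and $u'_t(x)$. Every superset of $x$ then passes the probe. Moreover, if $X$ passes it, then
\begin{equation}\label{probe}
|X\cap N_t|=|x\cap N_t|\quad\Longrightarrow\quad X\cap N_t=x\cap N_t.
\end{equation}
Indeed, equal sizes give $u_t(X)+u'_t(X)=u_t(x)+u'_t(x)$. Hence $u_t(X)=u_t(x)$, and binary expansions are unique.

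\smallskip
\emph{Colours.} We colour the subsets of $N$ so that two distinct sets of the same colour have equal sizes in every block and differ in more than $h$ blocks. As $b\le m/50$, the number of vectors of block sizes is at most $\binom{m+b}{b}\le(51\mathrm e)^{m/50}\le2^{0.15m}$. At most $2^b2^{2hm/b}\le2^{0.12m}$ sets, the set itself included, differ from a given set in at most $h$ blocks. So greedy colouring, refined by the vector of block sizes, needs at most $2^{m/3}$ colours.

\smallskip
\emph{The scheme.} Put $s=m\lceil2^{m/3}\rceil$. Divide $\cF$ into \emph{packets}, each consisting of at most $m$ fragments with a common core. At most $f/m+2^m/m^4$ packets are needed. Divide the packets into \emph{batches}, each consisting of at most $s$ packets whose cores have a common colour. The number of batches needed is at most
\[
K=\left\lfloor\frac{f/m+2^m/m^4}{s}+2^{m/3}\right\rfloor .
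\]
A batch has at most $s$ cores and at most $sm$ fragments. Divide these fragments into \emph{runs}, each consisting of at most $m^2$ fragments with a common pattern. At most $s/m+2^{m/3}\le2s/m$ runs are needed.

Our scheme is the disjunction of $K$ copies of
\[
(\text{list of length }s)\ \wedge\ \bigvee_{i=1}^{2s/m}\Bigl((\text{list of length }m)\wedge\bigvee_{j=1}^{m^2}\text{probe}\Bigr),
\]
with lists as in Example~\ref{list}. Its size is $Ksm(3+4b)=O\bigl(h(f+2^m/m^3)\bigr)$. To obtain $H$ we use one copy for each batch. The long list tests whether $X$ contains a core of the batch. The $i$th short list tests whether $X$ contains a member of the pattern of the $i$th run, and the probes next to it are tuned to the cores of this run. All unused parts are switched off.

Property (i) is clear. Suppose $X$ wins in $H$. Then some batch has a core $x'\subseteq X$ and a fragment $(x,\pi)$ such that $X$ contains some $y\in\pi$ and passes the probe tuned to $x$. The cores $x$ and $x'$ have the same colour, so $|x'|=|x|$. If $|(X\cap N)\setminus x'|\le h$, then $X\cap N_t=x'\cap N_t$ in all but at most $h$ blocks. In these blocks \eqref{probe} gives $x'\cap N_t=x\cap N_t$. The colouring now forces $x'=x$, so $X$ covers $(x,\pi)$. This proves (ii).

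If $h>m/1000$, we use the same construction with singleton blocks and one colour. Then $b<1000h$, so the size bound persists. A probe tuned to $x$ is now passed only by supersets of $x$, so every winning coalition of $H$ covers a fragment.
\end{proof}

This already settles the case in which the surplus is bounded. Call a game \emph{$h$-narrow} if, for some integer $q$, all coalitions with fewer than $q$ players lose and all coalitions with more than $q+h$ players win.

\begin{theorem}\label{typical}
For each fixed integer $h\ge1$, the $h$-narrow games with $n$ players have Boolean dimension $O(2^n/n^{5/2})$. Almost all simple games with $n$ players have Boolean dimension $\Theta(2^n/n^{5/2})$.
\end{theorem}

\begin{proof}
Let $R=[r]$, $N=M\setminus R$ and $g=\lfloor m/4\rfloor$. For each $i$, split the $i$-element subsets of $R$ into \emph{strips} of $g$ sets, the last of which may be shorter.

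Let $G$ be an $h$-narrow game on $M$ with parameter $q$. For each $x\subseteq N$ and each strip of $i$-element sets with $q\le|x|+i\le q+h$, let $\pi$ consist of the members $y$ of the strip for which $x\cup y$ wins. If $\pi$ is non-empty, take the fragment $(x,\pi)$. There are at most $2^{r+g}\le2^{m/3}$ patterns, so these fragments form an admissible set. Their number is at most
\[
f=(h+1)\left(\frac{2^m}{g\sqrt m}+2^{m-r}\right)=O(2^m/m^{3/2}).
\]
Let $H$ be given by Lemma~\ref{test}. Every winning coalition of $G$ with at most $q+h$ players wins in $H$. Conversely, let $X$ win in $H$. If it covers a fragment, it wins in $G$. If not, then (ii) and $y\subseteq R$ give $|X|>|x|+|y|+h\ge q+h$, so again it wins in $G$. Hence $G$ is the union of $H$ and the weighted game $|X|\ge q+h+1$.

Thus all $h$-narrow games on $M$ are instances of one scheme of size $O(2^m/m^{3/2})$. Sections of $h$-narrow games are $h$-narrow, so Lemma~\ref{share} gives the first statement. By (F3) almost all games are $6$-narrow, and Proposition~\ref{lower} gives the matching lower bound.
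\end{proof}

\noindent\textbf{Disjoint Chains of Coalitions.}
\medskip

In an arbitrary game a losing coalition may be much larger than a minimal winning coalition that it almost contains. To control how often this happens we need a result about the Boolean lattice.

Consider the directed graph on the subsets of a finite set, with an arc from $x$ to $x\cup\{p\}$ for every $p\notin x$. For families $\cS$ and $\cT$, let $\nu(\cS,\cT)$ be the largest number of vertex-disjoint directed paths from $\cS$ to $\cT$. A single vertex counts as a path. A \emph{separator} is a set of vertices that meets every path from $\cS$ to $\cT$; it may contain members of $\cS$ and $\cT$. By Menger's theorem a minimum separator $\cZ$ has $\nu(\cS,\cT)$ members. Thus there are $|\cZ|$ disjoint paths from $\cS$ to $\cT$, each containing exactly one member of $\cZ$.

Given $\cZ$, its \emph{source side} consists of the vertices reachable from $\cS$ by a path avoiding $\cZ$. Its \emph{sink side} consists of the vertices from which $\cT$ is reachable by such a path. The two sides and $\cZ$ are pairwise disjoint.

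\cite{LR} proved that $\nu(\cS,\cT)=|\cS|$ if each of $\cS$ and $\cT$ consists of sets of one size and some bijection from $\cS$ to $\cT$ maps every set to a superset. \cite{CS} gave a generalisation in which the endpoints also lie in two layers. The proof of the next lemma follows the idea of Lehman and Ron, which is to combine Menger's theorem with a count of arcs.

\begin{lemma}\label{cut}
If $\nu(\cS,\cT)>0$, then every minimum separator meets $\cS\cup\cT$.
\end{lemma}

\begin{proof}
Suppose a minimum separator $\cZ$ does not. Take $|\cZ|$ disjoint paths from $\cS$ to $\cT$. On its path, each $z\in\cZ$ has a predecessor $z^-$ on the source side and a successor on the sink side. Let $E^-$ be the set of arcs from the source side to $\cZ$, and $E^+$ the set of arcs from $\cZ$ to the sink side.

For an arc $(z,z\cup\{p\})\in E^+$ consider the path $z^-,\ z^-\cup\{p\},\ z\cup\{p\}$. It leads from the source side to the sink side, so its middle vertex lies in $\cZ$. We therefore have a map
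\[
E^+\to E^-,\qquad (z,z\cup\{p\})\mapsto(z^-,z^-\cup\{p\}).
\]
It is injective, since $z^-$ determines $z$. As $p\notin z$, its image contains none of the arcs $(z^-,z)$. Hence $|E^-|\ge|E^+|+|\cZ|$. Taking complements of all sets reverses the arcs, so by symmetry $|E^+|\ge|E^-|+|\cZ|$. This contradicts $|\cZ|>0$.
\end{proof}

\begin{theorem}\label{chains}
For any two families $\cS$ and $\cT$ of subsets of a finite set there are $\cS_0\subseteq\cS$ and $\cT_0\subseteq\cT$ such that:
\begin{itemize}
\item[(i)] if $x\in\cS$, $x'\in\cT$ and $x\subseteq x'$, then $x\in\cS_0$ or $x'\in\cT_0$;
\item[(ii)] $\nu(\cA,\cT)=|\cA|$ for every antichain $\cA\subseteq\cS_0$, and $\nu(\cS,\cA)=|\cA|$ for every antichain $\cA\subseteq\cT_0$.
\end{itemize}
In particular, an antichain in $\cS_0$ or in $\cT_0$ has at most $\nu(\cS,\cT)$ members.
\end{theorem}

\begin{proof}
We use induction on $|\cS|+|\cT|$. If $\nu(\cS,\cT)=0$, take both families empty. Otherwise let $\cZ$ be a minimum separator. By Lemma~\ref{cut} the induction hypothesis applies to $\cS\setminus\cZ$ and $\cT\setminus\cZ$, and it gives families $\cS_0'$ and $\cT_0'$. Put
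\[
\cS_0=\cS_0'\cup(\cS\cap\cZ),\qquad\cT_0=\cT_0'\cup(\cT\cap\cZ).
\]
Then (i) holds.

Let $\cA\subseteq\cS_0$ be an antichain. By induction there are disjoint paths to $\cT$, one from each member of $\cA\setminus\cZ$. Stop each of them at its first vertex in $\cZ$. They avoid $\cA\cap\cZ$, because $\cA$ is an antichain. Adding the members of $\cA\cap\cZ$ as one-vertex paths, we get $|\cA|$ disjoint paths from $\cA$ to $\cZ$ whose other vertices lie on the source side.

Now take $|\cZ|$ disjoint paths from $\cS$ to $\cT$. After passing $\cZ$ they lie on the sink side. Their final segments therefore extend our paths to $\cT$ and keep them disjoint. So $\nu(\cA,\cT)=|\cA|$. The statement about $\cT_0$ is symmetric.
\end{proof}

If $\cS$ and $\cT$ are antichains, then $\cZ\setminus(\cS\cup\cT)$ separates $\cS\setminus\cZ$ from $\cT\setminus\cZ$, and the same induction gives $|\cS_0\cup\cT_0|\le\nu(\cS,\cT)$. With (i), this recovers the theorem of Lehman and Ron.

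A family $\cU$ is \emph{convex} if $x\subseteq z\subseteq x'$ and $x,x'\in\cU$ imply $z\in\cU$. We use Theorem~\ref{chains} in the following form.

\begin{lemma}\label{potential}
On every convex family $\cU$ there are functions $\alpha,\beta$ with non-negative integer values such that
\[
|x'\setminus x|\le\alpha(x)+\beta(x')\qquad\text{for all }x\subseteq x'\text{ in }\cU,
\]
and each of $\alpha$ and $\beta$ has sum at most $|\cU|$ over every antichain in $\cU$.
\end{lemma}

\begin{proof}
For each $i\ge0$ apply Theorem~\ref{chains} to $\cS^i=\{x\in\cU:|x|\le i\}$ and $\cT^i=\{x\in\cU:|x|\ge i\}$. By convexity $\cU_i=\{x\in\cU:|x|=i\}$ is a separator. So antichains in $\cS_0^i$ and in $\cT_0^i$ have at most $|\cU_i|$ members. Put
\[
\alpha(x)=|\{i:x\in\cS_0^i\}|,\qquad\beta(x)=|\{i:x\in\cT_0^i\}|.
\]
If $x\subseteq x'$, then by (i) every $i$ with $|x|\le i\le|x'|$ contributes to $\alpha(x)$ or to $\beta(x')$. For an antichain $\cA\subseteq\cU$ we have
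\[
\sum_{x\in\cA}\alpha(x)=\sum_i|\cA\cap\cS_0^i|\le\sum_i|\cU_i|=|\cU|,
\]
and likewise for $\beta$.
\end{proof}

\noindent\textbf{Boolean Dimension of Arbitrary Simple Games.}
\medskip

We can now divide the cost of surplus players between winning and losing coalitions. Put $D=6r2^m/\sqrt m$.

\begin{lemma}\label{tolerance}
Let $G$ be a simple game on $M$. There are a set $R$ of $r$ players and a function $\tau$, defined on the minimal winning and the maximal losing coalitions, with values in $[m]$ and total sum at most $D$, such that the following holds. If $Y$ is minimal winning, $X$ is maximal losing and $Y\setminus R\subseteq X$, then
\begin{equation}\label{gap}
|(X\cup R)\setminus(Y\setminus R)|\le\tau(Y)+\tau(X).
\end{equation}
\end{lemma}

\begin{proof}
For a set $R$ of $r$ players, the family
\[
\cU=\{x\subseteq M\setminus R: x\text{ loses and }x\cup R\text{ wins}\}
\]
is convex. Order the players uniformly at random, and independently choose $i$ from the binomial distribution with parameters $m-r$ and $1/2$. Let $x$ consist of the first $i$ players and $R$ of the next $r$. Then $R$ is uniformly distributed, and given $R$ the set $x$ is a uniformly distributed subset of $M\setminus R$. For a fixed order, at most $r$ values of $i$ give $x\in\cU$, and each has probability at most $1/\sqrt{m-r}$. So we can fix $R$ with
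\[
|\cU|\le r2^{m-r}/\sqrt{m-r}.
\]

Take $\alpha$ and $\beta$ from Lemma~\ref{potential}. If a minimal winning coalition $Y$ meets $R$, then $Y\setminus R\in\cU$, and we put $\tau(Y)=\min\{m,r+\alpha(Y\setminus R)\}$. If a maximal losing coalition $X$ does not contain $R$, then $X\setminus R\in\cU$, and we put $\tau(X)=\min\{m,r+\beta(X\setminus R)\}$. In all other cases put $\tau=m$.

Inequality \eqref{gap} is trivial if one of the two values is $m$. Otherwise it follows from Lemma~\ref{potential}, since its left side equals $r+|(X\setminus R)\setminus(Y\setminus R)|$.

For the minimal winning coalitions $Y$ with a given intersection $Y\cap R$, the sets $Y\setminus R$ form an antichain. Hence
\[
\sum_Y\tau(Y)\le\frac{r2^m}{\sqrt m}+2^r|\cU|+m2^{m-r}\le\frac D2
\]
for large $m$. The same estimate holds for the maximal losing coalitions.
\end{proof}

\begin{proposition}\label{schemes}
For large $m$ there are at most $m^4$ schemes on $[m]$, each of size $O(2^m\log^2m/m^{3/2})$, such that every simple game on $[m]$ is an instance of one of them.
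\end{proposition}

\begin{proof}
Given $G$, take $R$ and $\tau$ from Lemma~\ref{tolerance}. Put $J=\lceil\log m\rceil$ and $g=\lfloor m/(3r)\rfloor$. For $0\le j\le J$, let $W_j$ and $L_j$ consist of the minimal winning and the maximal losing coalitions, respectively, with $2^{j-1}<\tau\le2^j$. With $n_j=|W_j|+|L_j|$ we have $\sum_j2^jn_j\le2D$. Define
\[
\Delta=\frac{2D}{J+1},\qquad z_j=\left\lceil\frac{2^jn_j}{\Delta}\right\rceil,\qquad
f_j=\frac{z_j\Delta}{2^jg}+\frac{2^m}{m^4}.
\]
Then $\sum_jz_j\le2(J+1)$.

\smallskip
\emph{The winning side.} Write each $Y\in W_j$ as the union of its core $Y\setminus R$ and its trace $Y\cap R$. For each core, split the traces that occur with it into patterns of $g$ sets, the last of which may be shorter. This gives at most $n_j/g+2^{m-r}\le f_j$ fragments. They have at most $2^{m-r}$ cores and at most $2^{rg}\le2^{m/3}$ patterns, so they form an admissible set. Let $F_j$ be the game given by Lemma~\ref{test} with $N=M$, $h=2^{j+1}$ and $f=f_j$. The underlying scheme does not depend on $R$.

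All members of $W_j$ win in $F_j$. Let $X\in L_0\cup\cdots\cup L_j$. As $X$ loses in $G$, it covers no fragment. If it won in $F_j$, some $Y\in W_j$ would satisfy $Y\setminus R\subseteq X$ and
\[
|X\setminus(Y\setminus R)|>2^{j+1}\ge\tau(Y)+\tau(X),
\]
contrary to \eqref{gap}. So all members of $L_0\cup\cdots\cup L_j$ lose in $F_j$.

\smallskip
\emph{The losing side.} Apply the same construction to the complements of the members of $L_j$. Let $H$ be the resulting game and put $E_j=H^\ast$. Then $E_j$ is an instance of the dual scheme, and all members of $L_j$ lose in it.

Let $Y\in W_0\cup\cdots\cup W_j$ and suppose it loses in $E_j$, so that $M\setminus Y$ wins in $H$. No member of $L_j$ contains $Y$, so $M\setminus Y$ covers no fragment. By Lemma~\ref{test} there is $X\in L_j$ such that $M\setminus Y$ contains the core $M\setminus(X\cup R)$ and more than $2^{j+1}$ other players. This means that $Y\setminus R\subseteq X$ and $|(X\cup R)\setminus Y|>2^{j+1}$, again contrary to \eqref{gap}. So all members of $W_0\cup\cdots\cup W_j$ win in $E_j$.

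\smallskip
\emph{Putting the sides together.} Define
\[
H_0=F_0\wedge E_0,\qquad H_j=(H_{j-1}\vee F_j)\wedge E_j\quad(1\le j\le J).
\]
By induction on $j$, the members of $W_0\cup\cdots\cup W_j$ win in $H_j$ and the members of $L_0\cup\cdots\cup L_j$ lose in it. Thus $H_J$ agrees with $G$ on all minimal winning and all maximal losing coalitions. By monotonicity $H_J=G$.

The scheme underlying $H_J$ depends only on $m$ and on $(z_0,\ldots,z_J)$. There are at most $\binom{3(J+1)}{J+1}\le8^{J+1}\le m^4$ such vectors. The size of the scheme is
\[
\sum_{j=0}^JO\!\left(2^j\Bigl(f_j+\frac{2^m}{m^3}\Bigr)\right)
=O\!\left(\frac Dg+\frac{2^m}{m^2}\right)
=O\!\left(\frac{2^m\log^2m}{m^{3/2}}\right).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
The largest Boolean dimension of a simple game with $n$ players satisfies
\[
\left(\sqrt{2/\pi}-o(1)\right)\frac{2^n}{n^{5/2}}\le B(n)=O\!\left(\frac{2^n\log^2n}{n^{5/2}}\right).
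\]
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{lower}. By Proposition~\ref{schemes}, Lemma~\ref{share} applies to the class of all simple games with $c=4$ and $e=2$.
\end{proof}

\section{Consequences for the concept of Boolean dimension}

\noindent{\bf Unions.} Hierarchical games show that unions can shorten the description of particular games \citep{OS}. They also help in the worst case.

\begin{corollary}
The largest dimension of a simple game with $n$ players exceeds $B(n)$ by a factor $\Omega(n/\log^2n)$.
\end{corollary}

\begin{proof}
Compare Theorem~\ref{main} with the lower bound $\frac1n\binom n{\lfloor n/2\rfloor}$ for the largest dimension \citep[Theorem~2]{OKM}.
\end{proof}

\noindent{\bf Negations.} By contrast, little is lost in the worst case by excluding negations. The next statement does not compare the two measures for every individual game.

\begin{corollary}
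If negations are allowed, the largest Boolean dimension of a simple game with $n$ players decreases by a factor of at most $O(\log^2n)$. For almost all simple games the Boolean dimension decreases by at most a constant factor.
\end{corollary}

\begin{proof}
Negations can be moved to the leaves without changing their number, and a negated weighted game is still defined by one linear inequality. So Proposition~\ref{lower} remains valid. Now apply Theorems~\ref{typical} and~\ref{main}.
\end{proof}

\noindent{\bf Fixed weights.} Finally, the formula and all the weights can be fixed in advance, with only the quotas depending on the game.

\begin{corollary}
There is a scheme on $[m]$ of size $O(2^m\log^3m/m^{3/2})$ that has every simple game on $[m]$ as an instance. Every such scheme has size $\Omega(2^m/m^{3/2})$.
\end{corollary}

\begin{proof}
In the proof of Proposition~\ref{schemes}, replace every $z_j$ by its upper bound $2(J+1)$. The scheme no longer depends on $G$, and the bound on its size grows by a factor $O(\log m)$. Conversely, a leaf with fixed weights yields at most $2^m+1$ games. So a scheme of size $s$ has at most $(2^m+1)^s$ instances, and this must be at least $2^{\binom m{\lfloor m/2\rfloor}}$.
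\end{proof}

\section{Conclusion and open questions}

We have determined the worst-case growth of the Boolean dimension of simple games to within a factor of order $\log^2n$, and its typical growth to within a constant factor. The two logarithms have different origins. One comes from the set $R$ in Lemma~\ref{tolerance}, since ignoring $r$ players can create a surplus of order $r$. The other comes from spending $r$ bits on each member of a pattern. We leave two questions open.
\begin{itemize}
\item Is $B(n)=\Theta(2^n/n^{5/2})$?
\item Our formulas alternate between unions and intersections an unbounded number of times. Can the bound of Theorem~\ref{main} be attained with a bounded number of alternations?
\end{itemize}

\end{document}
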